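# Sharp orders of convergence for the inexact regularized Newton method without a local error bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The inexact Newton method with regularization $\gamma\|\nabla f\|^\sigma$, $0<\sigma<1$, has order $1+\sigma$ under a local error bound. This paper determines how much of that order can be guaranteed when the bound fails and the Hessian is locally Lipschitz. If $f$ is convex or the minimizer is isolated, no one-step estimate for the distance to the solutions gives an order above $\max\{1,2\sigma\}$. The same limit holds for the worst-case error of the exact iteration at a stable minimizer with a one-dimensional Hessian kernel, provided the eigenvalue shift factor exceeds one. It also holds for the acceptance tolerances of the outer-inner scheme on convex problems with bounded solution set. For $\sigma>1/2$, we construct a strictly convex $C^3$ function, depending on $\sigma$ and $\gamma$, whose Hessian vanishes at the minimizer and on which all nearby runs have order $2\sigma$. If one estimate must serve two values of $\gamma$ at an isolated minimizer, the sharp order for $\sigma>1/2$ is $2-\sqrt{2-2\sigma}$.

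**Keywords:** *Regularized Newton method, local error bound, singular minimizer, order of convergence, lower bound.*

## 1. INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has a locally Lipschitz Hessian. Write $\mathcal S$ for the set of minimizers and $\mathrm d(x)$ for the distance from $x$ to $\mathcal S$. When the Hessian at $x^*\in\mathcal S$ is singular, fast convergence of Newton-type methods is usually derived from the local error bound

$$\mathrm d(x)\le C\|\nabla f(x)\|\quad\text{for all $x$ near $x^*$}. \tag{2}$$

Regularized Newton methods were analyzed under (2) in [1–3], and several equivalent conditions are given in [4]. The paper [5] uses the regularization $\gamma\|\nabla f(x)\|^\sigma$ with $0<\sigma<1$, and allows a residual $\kappa\|\nabla f(x)\|^{1+\sigma}$ in the linear system. Its central estimate [5, Lemma 3] is that, under (2), the new point satisfies

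$$\mathrm d(x^+)\le C\,\mathrm d(x)^{1+\sigma}. \tag{3}$$

Later work replaces (2) by $\mathrm d(x)\le C\|\nabla f(x)\|^\alpha$. The superlinear results of Mordukhovich, Yuan, Zeng and Zhang [6] and of Lee and Wright [7] require $\alpha>1/2$. Fast rates under other hypotheses are available for cubic and higher-order regularization [8, 9]. On the negative side, Griewank [10] and Izmailov, Kurennoy and Solodov [11] showed that Newton-type iterations converge only linearly to certain singular solutions from large sets of starting points. Those results assume regularity of higher derivatives. To our knowledge, the best possible order when one assumes only that (2) fails has not been determined.

In this paper we obtain the following results at a minimizer where (2) fails.

- If $f$ is convex or the minimizer is isolated, no replacement for (3) gives an order above $\max\{1,2\sigma\}$, whichever linear solver is used. For $\sigma>1/2$ and an isolated minimizer, the limit drops to $2-\sqrt{2-2\sigma}$ if the estimate holds for two values of $\gamma$ (Theorem 5).
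- Suppose the Hessian kernel is one-dimensional, the exact iteration is stable, and its eigenvalue shift factor exceeds one. Then the limit $\max\{1,2\sigma\}$ applies to the actual worst-case error after $k$ steps, without convexity (Theorem 6).
- For convex $f$ with bounded $\mathcal S$, the same exponent limits how fast the acceptance tolerances in [5] can decrease if inner iterations are to be ruled out (Theorem 7).
- For $\sigma>1/2$, both exponents are attained by strictly convex $C^3$ functions in every dimension (Theorem 9). These functions satisfy no error bound with $\alpha\ge1/2$.

Thus, for convex problems and for isolated minimizers, a one-step estimate of order above $\max\{1,2\sigma\}$ forces (2), and hence order $1+\sigma$.

The exponent $2\sigma$ has a simple origin. A step from a point with gradient norm $G$ has length $O(G^{1-\sigma})$, so a fast step requires the gradient to have slope at least of order $G^\sigma$. A Lipschitz Hessian cannot lose this slope before the gradient changes by about $G^{2\sigma}$. The last assertion is the classical interpolation principle of Landau and Glaeser, see [12]. Our examples prescribe the iteration map and recover the function from it. For the unregularized scalar method, that inverse problem was studied by Berger and Hill [13].

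Section 2 describes the algorithm. Section 3 proves the lower bounds, Section 4 constructs the matching examples, and Section 5 concludes.

## 2. NOTATION AND ALGORITHM DESCRIPTION

**Notation.** Norms are Euclidean. We write $g(x)=\nabla f(x)$ and $H(x)=\nabla^2f(x)$, omitting the argument when it is clear. A projection of $x$ onto $\mathcal S$ is denoted by $\bar x$, and $L>0$ is a local Lipschitz constant of $H$. The positive constants $c,C$ may change from line to line, but depend neither on the point nor on the iteration. We put

$$\omega=\max\{1,2\sigma\},\qquad q_\sigma=2-\sqrt{2-2\sigma},\qquad \pi_k=\begin{cases}(2\sigma)^k,&\sigma>1/2,\\ k+1,&\sigma\le1/2.\end{cases}$$

For $\sigma>1/2$ one has $1<q_\sigma<2\sigma<1+\sigma$. Taking logarithms shows that a positive sequence with $G_{k+1}\ge cG_k^\omega$ satisfies $G_k\ge\exp(-C\pi_k)$.

**Algorithm 1** ($k$th iteration). The parameters are $\gamma>0$, $\sigma\in(0,1)$, $\kappa\ge0$, a shift factor $\beta\ge1$, and positive tolerances $\zeta_k\to0$.

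1. Set $x=x_k$. Stop if $g(x)=0$.
2. Set $\delta=\beta\max\{0,-\lambda_{\min}(H)\}$, $\theta=\gamma\|g\|^\sigma$, $\mu=\delta+\theta$ and $A=H+\mu I$.
3. Find $x^+=x+s$ such that
$$\|As+g\|\le\kappa\|g\|^{1+\sigma}. \tag{4}$$
4. If $\|g(x^+)\|\le\zeta_k$, take $x_{k+1}=x^+$. Otherwise use inner iterations to obtain $x_{k+1}$ with $\|g(x_{k+1})\|\le\zeta_k$.

Any $s$ satisfying (4) is a *trial step*, and $x+s$ is a *trial point*. At a stationary point we set $s=0$. The trial point with zero residual is denoted by $T(x)$. A *run* is a sequence in which each term is a trial point of the preceding one, so that Step 4 is omitted.

The version in [5] also caps $\theta$ and may tighten (4). The cap is inactive near $\mathcal S$, so its trial iterates there are trial points in our sense.

The following notion covers all estimates of the same kind as (3).

**Definition.** A positive nonincreasing sequence $r_k\to0$ is a *certified rate* at $x^*$ if there is a neighborhood $U$ of $x^*$ such that, for every $k$, each $x\in U$ with $\mathrm d(x)\le r_k$ has at least one trial point with $\mathrm d(x^+)\le r_{k+1}$.

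An estimate $\mathrm d(x^+)\le\Phi(\mathrm d(x))$ with $\Phi$ nondecreasing gives the certified rate $r_{k+1}=\Phi(r_k)$, whenever this sequence is positive and decreases to zero. In particular, (3) gives a certified rate with $r_k\le\exp(-c(1+\sigma)^k)$. The definition asks for only one good trial point, so a lower bound on $r_k$ applies to every linear solver.

## 3. ASYMPTOTIC ANALYSIS OF THE ALGORITHM

The first two assumptions are in force throughout this section.

**Assumption 1.** The Hessian of $f$ exists and is locally Lipschitz, and $\mathcal S\ne\emptyset$.

**Assumption 2.** The error bound (2) fails at $x^*\in\mathcal S$.

We begin with two properties of trial steps.

**Lemma 1.** *There is $C_0>\kappa$ such that every trial step at a point near $x^*$ satisfies*

$$\|s\|\le C_0\|g\|^{1-\sigma},\qquad g^\top Hs\ge-(1+C_0\|g\|^\sigma)\|g\|^2. \tag{5}$$

*The first inequality holds wherever $\|g\|\le1$. In particular, $T$ is continuous.*

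*Proof.* Let $g\neq0$ and $e=As+g$. The first inequality follows from $A\succeq\theta I$ and (4). It gives continuity of $T$ at stationary points, and continuity elsewhere is clear. Next,

$$-g^\top s=s^\top As-e^\top s\ge\theta\|s\|^2-\|e\|\|s\|\ge-\frac{\|e\|^2}{4\theta}\ge-C\|g\|^{2+\sigma}.$$

Insert this into $g^\top Hs=-\|g\|^2+g^\top e-\mu g^\top s$ and use that $\mu$ is bounded near $x^*$. □

To absorb the factor $1+C_0\|g\|^\sigma$, define

$$\varphi(t)=t\exp(-2C_0t^\sigma/\sigma),\qquad t[\lambda]=t+\lambda t(1+2C_0t^\sigma).$$

For small $t$, the function $\varphi$ is increasing and $t/2\le\varphi(t)\le t$. Also,

$$\varphi(t[\lambda])/\varphi(t)=1+\lambda(1-4C_0^2t^{2\sigma})+O(\lambda^2).$$

Hence, for fixed small $t>0$ and all sufficiently small $\lambda>0$,

$$\varphi(t[\lambda])\le(1+\lambda)\varphi(t),\qquad \varphi(t[-\lambda])\ge(1-\lambda)\varphi(t). \tag{6}$$

### 3.1. One-step estimates

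**Assumption 3.** The intersection of $\mathcal S$ with some closed ball centered at $x^*$ is convex, and $H$ has constant rank on it.

This assumption holds at every isolated minimizer. It also holds for every convex $f$. Indeed, let $z,z'\in\mathcal S$, $v\in\ker H(z)$ and $0<\lambda\le1$. Convexity gives

$$f((1-\lambda)z'+\lambda z+\lambda tv)\le\min f+o(t^2).$$

Thus $v\in\ker H((1-\lambda)z'+\lambda z)$, and letting $\lambda\to0$ gives $v\in\ker H(z')$.

Under Assumption 3, the function $\mathrm d$ is convex near $x^*$, and $x\mapsto\bar x$ is single-valued and 1-Lipschitz there.

**Lemma 2.** *Under Assumption 3, there is a unit vector $\nu\in\ker H(x^*)$ such that, for small $t>0$,*

$$\mathrm d(x^*+t\nu)=t,\qquad\|g(x^*+t\nu)\|\le Lt^2/2.$$

*Proof.* Choose $x_i\to x^*$ outside $\mathcal S$ with $\|g(x_i)\|/\mathrm d(x_i)\to0$. We may assume that $\nu_i=(x_i-\bar x_i)/\mathrm d(x_i)$ converges to some $\nu$. Taylor's formula gives $H(\bar x_i)\nu_i\to0$, so $H(x^*)\nu=0$. This implies the gradient bound.

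For $z\in\mathcal S$ near $x^*$, we have $\nu_i^\top(z-\bar x_i)\le0$. In the limit $\nu^\top(z-x^*)\le0$, which gives the distance formula. □

When the Hessian at $x^*$ is nonzero, a certified rate is at best linear.

**Lemma 3.** *Let Assumption 3 hold and $H(x^*)\ne0$. Every certified rate satisfies $r_{k+1}\ge r_k/4$ for large $k$.*

*Proof.* Let $v$ be a unit eigenvector of $H(x^*)$ with eigenvalue $\lambda>0$. Fix a small $\varepsilon\in(0,1)$, and put $t=r_k/2$ and $x=x^*+t\nu+\varepsilon tv$. Then $\mathrm d(x)\le r_k$, $g=\lambda\varepsilon tv+O(t^2)$, $\delta=O(t)$, and $\theta$ is of order $t^\sigma$.

The vector $s_0=-\lambda\varepsilon tv/(\lambda+\theta)$ satisfies $As_0+g=O(t^2)$. Therefore every trial step satisfies

$$\|s\|\le\|s_0\|+\frac{O(t^2)+\kappa\|g\|^{1+\sigma}}{\theta}\le\Big(1+\frac{\kappa\lambda}{\gamma}\Big)\varepsilon t+o(t).$$

For small $\varepsilon$ and large $k$, we obtain $\mathrm d(x^+)\ge t-\varepsilon t-\|s\|\ge t/2$. □

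The next lemma treats the remaining case. It carries a lower bound on the gradient from distance $r_k$ to distance $r_{k+1}$.

**Lemma 4.** *Let Assumption 3 hold, $H(x^*)=0$, and $\{r_k\}$ be a certified rate. There is $\rho>0$ with the following property for large $k$. If $\mathrm d(x)\le r_k$, $\|\bar x-x^*\|\le\rho$ and $G=\|g(x)\|>0$, then some $x'$ satisfies*

$$\mathrm d(x')\le r_{k+1},\qquad\|\bar x'-\bar x\|\le CG^{1-\sigma},\qquad\|g(x')\|\ge c\max\{G^\omega,(G/r_k)^2\}.$$

*Proof.* The Hessian vanishes on $\mathcal S$ near $x^*$, so there

$$\|g(y)\|\le L\,\mathrm d(y)^2/2. \tag{7}$$

In particular, $G$ is small and $G\ge c\max\{G^\omega,(G/r_k)^2\}$. For small $\rho$ and large $k$, all points used below lie where $\mathrm d$ is convex and where (5), (7) and the certified rate apply.

Write $b=r_{k+1}$. If $\mathrm d(x)\le b$, take $x'=x$. Otherwise put $D=\mathrm d(x)-b$ and $m=G/D$. Some trial step at $x$ has length at least $D$, so (5) and $D\le r_k$ give

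$$m\ge\max\{G^\sigma/C_0,\ G/r_k\}.$$

Set $t_0=\min\{G,m^2/(16L)\}$. It suffices to obtain the gradient bound $\|g(x')\|\ge t_0/4$.

Consider the pairs $(y,t)$ with $t_0\le t\le G$ and

$$\|g(y)\|=t,\qquad \mathrm d(y)\le b+D\frac{\varphi(t)}{\varphi(G)},\qquad\|\bar y-\bar x\|\le\frac{C_0}{1-\sigma}\big(G^{1-\sigma}-t^{1-\sigma}\big). \tag{8}$$

They form a compact set containing $(x,G)$. Choose a pair with minimal $t$. If $\mathrm d(y)\le b$, take $x'=y$. We may therefore assume $b<\mathrm d(y)\le r_k$.

We claim that $t=t_0$. Suppose not, and let $s$ be a trial step at $y$ with $\mathrm d(y+s)\le b$. For small $\lambda>0$, convexity of $\mathrm d$ and (5) give

$$\mathrm d(y+\lambda s)-b\le(1-\lambda)(\mathrm d(y)-b),\qquad\|g(y+\lambda s)\|\ge t[-\lambda].$$

Move $y+\lambda s$ toward its projection until the gradient norm equals $t[-\lambda]$. This preserves the projection and does not increase $\mathrm d$. The projection differs from $\bar y$ by at most

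$$\lambda\|s\|\le C_0\lambda t^{1-\sigma}\le\frac{C_0}{1-\sigma}\big(t^{1-\sigma}-t[-\lambda]^{1-\sigma}\big).$$

By (6), the new point satisfies (8) with $t[-\lambda]<t$, contradicting minimality.

Thus $\|g(y)\|=t_0$ and $\mathrm d(y)\le b+h$, where $h=2t_0/m$. We have $Lh^2\le t_0/4$, and then (7) gives $\mathrm d(y)\ge2h$. Let $y_1,y_2$ be the points of the segment $[y,\bar y]$ at distances $h,2h$ from $y$. Both have projection $\bar y$ and lie within $b$ of $\mathcal S$. Moreover,

$$\|g(y)-2g(y_1)+g(y_2)\|\le Lh^2\le t_0/4.$$

One of $y_1,y_2$ therefore has gradient norm at least $t_0/4$. □

**Theorem 5.** *Let Assumptions 1–3 hold and let $\{r_k\}$ be a certified rate at $x^*$.*

*(a) There is $C$ such that $r_k\ge\exp(-C\pi_k)$ for all $k$.*

*(b) Suppose that $\sigma>1/2$, that $x^*$ is isolated in $\mathcal S$, and that $\{r_k\}$ is certified for two values $\gamma_1<\gamma_2$ of $\gamma$, the other parameters being fixed. Then $r_k\ge\exp(-Cq_\sigma^k)$ for all $k$.*

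*Proof.* By Lemma 3, we may assume $H(x^*)=0$. It is enough to treat large $k$.

(a) Fix a large $k_0$. Since $f$ is not constant on any initial part of the ray in Lemma 2, that ray contains a point within $r_{k_0}$ of $x^*$ with gradient norm $G_{k_0}>0$. Apply Lemma 4 repeatedly. After each application, move toward the projection until the gradient norm is exactly $G_{k+1}=cG_k^\omega$, where we take $c\le1/2$.

The projections move by at most $C\sum_kG_k^{1-\sigma}\le CG_{k_0}^{1-\sigma}$ in total. This is less than $\rho$ for large $k_0$, so the construction continues indefinitely. By (7), $r_k\ge\sqrt{2G_k/L}\ge\exp(-C\pi_k)$.

(b) Let $M_k=\max\{\|g(x)\|:\|x-x^*\|\le r_k\}$. Lemma 4 gives

$$M_{k+1}\ge c(M_k/r_k)^2. \tag{9}$$

Suppose that $r_{k+1}\le r_k/4$, and take $x$ with $\|x-x^*\|=r_k$. Then $g\neq0$. Let $\theta_i$, $A_i$ and $s_i=-A_i^{-1}g$ correspond to $\gamma_i$. A trial step for $\gamma_i$ differs from $s_i$ by at most $\kappa\|g\|/\gamma_i\le Cr_k^2$. Hence

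$$\|s_2\|\ge r_k/2,\qquad\|s_2-s_1\|\le2r_{k+1}+Cr_k^2.$$

On the other hand,

$$g^\top(s_2-s_1)=(\theta_2-\theta_1)\,g^\top A_1^{-1}A_2^{-1}g\ge(\theta_2-\theta_1)\|s_2\|^2,$$

so $\|s_2-s_1\|\ge cr_k^2M_k^{\sigma-1}$. Since $M_k^{\sigma-1}\to\infty$, for every large $k$ we obtain

$$r_{k+1}\ge c\min\{r_k,\ r_k^2M_k^{\sigma-1}\}. \tag{10}$$

Put $u_k=-\log r_k$, $w_k=-\log M_k$, $a=\sqrt{2-2\sigma}$ and

$$\Lambda_k=u_k+\frac a2\min\Big\{w_k,\frac{u_k}{1-\sigma}\Big\}.$$

If $(1-\sigma)w_k\ge u_k$, then (10) gives $u_{k+1}\le u_k+C$, and so $\Lambda_{k+1}\le\Lambda_k+C$. Otherwise, (9) and (10) give

$$\Lambda_{k+1}\le2u_k-\frac{a^2}{2}w_k+a(w_k-u_k)+C=(2-a)\Lambda_k+C.$$

Since $2-a=q_\sigma>1$, it follows that $u_k\le\Lambda_k\le Cq_\sigma^k$. □

### 3.2. The worst-case error after $k$ steps

A one-step estimate may be pessimistic, because runs need not visit its worst points. We now show that, when the kernel is one-dimensional, the bound in Theorem 5(a) holds for the runs themselves. Assumption 3 is not needed.

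Call $x^*$ *stable* if, for each neighborhood of $x^*$, all exact runs starting sufficiently close to $x^*$ remain in that neighborhood.

**Theorem 6.** *Let Assumptions 1 and 2 hold. Suppose that $\beta>1$, $\dim\ker H(x^*)=1$, and $x^*$ is stable. For every neighborhood $U$ of $x^*$ there is $C$ such that*

$$\sup_{x\in U}\mathrm d(T^k(x))\ge\exp(-C\pi_k)\qquad\text{for all }k.$$

*Proof.* If $U$ contains a stationary point outside $\mathcal S$, that point is fixed by $T$ and the conclusion is immediate. Assume that it contains none. All estimates below are made in a sufficiently small neighborhood $V$ of $x^*$.

*Step 1: reduction to a scalar function.* Choose orthonormal coordinates $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ with $x^*=0$ and $H(0)=\operatorname{diag}(0,B)$, $B\succ0$. Subscripts on $f$ denote partial derivatives. For $n=1$, omit all terms involving $y$.

The implicit function theorem gives $\psi$ with $f_y(t,\psi(t))=0$. Put

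$$p(t)=f_t(t,\psi(t))=\frac{d}{dt}f(t,\psi(t)).$$

Then $p'$ is the Schur complement $f_{tt}-f_{ty}f_{yy}^{-1}f_{yt}$ evaluated at $(t,\psi(t))$. Thus $p'$ is Lipschitz and $p(0)=p'(0)=0$. Writing $\eta=\|f_y(x)\|$, we have $\|y-\psi(t)\|\le C\eta$.

Each small zero of $p$ gives a minimizer. Between two such zeros $f(t,\psi(t))$ is constant, since otherwise its maximum would give a stationary point outside $\mathcal S$. So the zeros near $0$ form an interval. This interval is not a neighborhood of $0$, since that would give $\mathrm d(x)\le C\eta$ and hence (2). After reversing $t$ if necessary, $p(t)>0$ for small $t>0$. In particular, $\mathrm d(x)\ge t$ on $V$.

Extend the restriction of $p$ to $t\ge0$ by zero, and let $L_1$ be a Lipschitz constant of its derivative. If $p'(t)>0$, nonnegativity at $t-p'(t)/L_1$ gives $p'(t)^2\le2L_1p(t)$. Consequently,

$$\sqrt{p(t)}\le\sqrt{p(b)}+C(t-b)\qquad(0\le b\le t). \tag{11}$$

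*Step 2: one exact step.* Let $x\in V$ have $t>0$, and let $s=T(x)-x$. Since $\beta>1$, we have $A\succeq c\mu I$. Also $\max\{p,\eta\}\le C\|g\|$, so $\mu\ge c\max\{p,\eta\}^\sigma$. Eliminating the component $s_y$ gives

$$Ds_t=-f_t+f_{ty}(f_{yy}+\mu I)^{-1}f_y,\qquad D=f_{tt}+\mu-f_{ty}(f_{yy}+\mu I)^{-1}f_{yt}.$$

Here $D\ge c\mu$ and $D\ge\mu+p'(t)-C\eta\ge p'(t)$. Thus $h=p(t)/D$ satisfies

$$h\,p'\le p,\qquad \mu h\le Cp,\qquad h\max\{p,\eta\}^\sigma\le Cp. \tag{12}$$

In particular, $h\le Cp^{1-\sigma}$ is small.

Taylor's formula in $y$ gives $f_t-f_{ty}f_{yy}^{-1}f_y=p(t)+O(\eta^2)$. Since $f_{ty}=O(\|x\|)$, it follows that

$$s_t=-h+O(\eta^{2-\sigma}+\|x\|\eta),\qquad\|s\|\le C(\eta+h).$$

Moreover, $g(T(x))=-\mu s+O(\|s\|^2)$. Therefore

$$\|g(T(x))\|\le o(1)\eta+C(p+h^2)\qquad\text{as }x\to0.$$

Define $\tau(x)=t-4\eta$. After shrinking $V$, these estimates give

$$\tau(T(x))\ge t-\eta-h-C(p+h^2). \tag{13}$$

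*Step 3: iteration of a path.* Let $W_0=\{(t,\psi(t)):0\le t\le a_0\}$ and $W_k=T^k(W_0)$. By stability, we can choose $a_0>0$ so that $W_0\subset U$ and every $W_k\subset V$. Each $W_k$ is a path starting at $0$. Set

$$a_{k+1}=\min\Big\{a_k,\ \max_{W_{k+1}}\tau\Big\}\ge0.$$

Then each $W_k$ contains a point with $\tau\ge a_k$. We claim that

$$p(a_{k+1})\ge c\,p(a_k)^\omega. \tag{14}$$

Write $b=a_{k+1}$ and $\varepsilon=\sqrt{p(b)}$. If $a_k-b\le\varepsilon$, then (14) follows from (11). Otherwise $b<a_k$, so $\tau(T(x))\le b$ throughout $W_k$.

Consider $x\in W_k$ with $z=t-b>\varepsilon$. By (11) and (13),

$$p(t)\le Cz^2,\qquad z\le\eta+h+C(p+h^2). \tag{15}$$

If $\eta\le z/2$, then (15) gives $h\ge z/8$, and (12) yields

$$\max\{p,\eta\}^\sigma\le Cp/z\le Cz. \tag{16}$$

In that case $\eta\le Cz^{1/\sigma}\le z/4$. Hence $\eta/z$ takes no value in $(1/4,1/2]$ at such points of $W_k$.

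At a point of $W_k$ with $\tau\ge a_k$, we have $t\ge a_k$ and $\eta/z<1/4$. Follow the path from that point back toward $0$, as long as $z>\varepsilon$. By continuity, $\eta/z\le1/4$ throughout. So for every $t\in(b+\varepsilon,a_k]$, some point of $W_k$ with first coordinate $t$ satisfies (16).

At these points, (15) gives $h\ge z(1-Cz^\alpha)$, where $\alpha=\min\{1,1/\sigma-1\}>0$. By (12),

$$\frac{p'(t)}{p(t)}\le\frac1z+Cz^{\alpha-1}.$$

Integrate from $t$ to $a_k$ and use (16) at both ends:

$$p(a_k)^\sigma\le C\frac{p(a_k)}{a_k-b}\le C\frac{p(t)}{z}\le Cz.$$

Letting $z\downarrow\varepsilon$ proves (14).

It follows that $p(a_k)\ge\exp(-C\pi_k)$. Finally, $\max_{W_k}\mathrm d\ge a_k\ge c\sqrt{p(a_k)}$ by (11). □

### 3.3. The acceptance tolerances

Under (2), estimate (3) gives $\|g(x^+)\|\le C\|g(x)\|^{1+\sigma}$. Tolerances of order $1+\sigma$ can then be used near $x^*$ without triggering inner iterations. The next result shows what remains possible without (2), for kernels of any dimension.

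**Theorem 7.** *Let Assumptions 1 and 2 hold, with $f$ convex and $\mathcal S$ bounded. There is $c_*>0$ such that, for every small $\zeta>0$, some point $x$ with $\|g(x)\|\le\zeta$ satisfies*

$$\|g(x^+)\|>c_*\zeta^\omega\qquad\text{for all its trial points }x^+.$$

*Proof.* By convexity and boundedness of $\mathcal S$, the sets $\{\|g\|\le t\}$ are compact for small $t$ and shrink to $\mathcal S$. Let $L$ be a Lipschitz constant of $H$ on $\{\mathrm d\le1\}$, and put

$$R(t)=\max\{\mathrm d(x):\|g(x)\|\le t\}.$$

Set $\xi=c_*\zeta^\omega$ with $c_*<1/6$. Suppose that every point with $\|g\|\le\zeta$ has a trial point with $\|g\|\le\xi$.

Let $b=R(\xi)$ and $h=\sqrt{2\xi/L}$. Lemma 2 gives $b\ge h$. Choose $x$ attaining $R(\xi)$, and put $e=(x-\bar x)/b$. Convexity and Taylor's formula give

$$0\le e^\top g(x-he)\le\xi-h\,e^\top H(x)e+Lh^2/2.$$

Thus $e^\top H(x)e\le Lh$. Let $v$ be the projection of $e$ onto the eigenspaces of $H(x)$ with eigenvalues at most $2Lh$. Then $e^\top v\ge1/2$ and $\|H(x)v\|\le2Lh$. Hence $\mathrm d(x+hv)\ge b+h/2$ and $\|g(x+hv)\|\le6\xi$.

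There is therefore a largest $t\in[6\xi,\zeta]$ such that

$$R(t)-b\ge\frac h2\,\frac{\varphi(t)}{\varphi(6\xi)}.$$

Let $y$ attain $R(t)$, and choose a trial step $s$ at $y$ with $\|g(y+s)\|\le\xi$. Then $\mathrm d(y+s)\le b$. Since $H(y)\succeq0$, we also have $\|H(y)s\|\le\|As\|\le t(1+\kappa t^\sigma)$. For small $\lambda>0$, it follows that

$$\mathrm d(y-\lambda s)-b\ge(1+\lambda)(R(t)-b),\qquad\|g(y-\lambda s)\|\le t[\lambda].$$

By (6), maximality forces $t=\zeta$. Consequently,

$$\frac{h\zeta}{24\xi}\le R(\zeta)-b\le\|s\|\le C_0\zeta^{1-\sigma}.$$

This gives $\xi\ge c\zeta^{2\sigma}\ge c\zeta^\omega$ with $c$ independent of $c_*$, which is impossible for small $c_*$. □

For such problems, the condition $\|g(x_k)\|\le\zeta_{k-1}$ can therefore guarantee acceptance in Step 4, for large $k$, only if $\zeta_k>c_*\zeta_{k-1}^{\omega}$.

## 4. EXAMPLES ATTAINING THE BOUNDS

Throughout this section, $1/2<\sigma<1$, $\gamma>0$ and $1<q\le2\sigma$. The symbol $\sim$ means that the ratio tends to one.

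### 4.1. The objective function

Fix $B\ge3/(2\sigma-1)$. For large integers $j$, define

$$m_j=j^{-B-1}e^{-q^j},\qquad c_j=j^{-B}e^{-(2-q)q^j},\qquad G_j=m_{j+1}c_j,\qquad\varepsilon_j=c_jG_j^{\sigma-1}.$$

Direct substitution gives $G_j\sim j^{-2B-1}e^{-2q^j}$ and

$$\frac{m_j^2}{G_j}\to0,\qquad\varepsilon_j\le Cj^{-2}e^{(q-2\sigma)q^j},\qquad\frac{\varepsilon_jc_j}{c_{j+1}}\le Cj^{-2}e^{[2-2\sigma-(2-q)^2]q^j}. \tag{17}$$

Thus $\sum_j\varepsilon_j<\infty$. The last ratio in (17) tends to zero when $q\le q_\sigma$.

The lines $\ell_j(t)=m_j(t-c_j)$ and $\ell_{j+1}$ cross at $c_j+2w_j$, where

$$2w_j=\frac{m_{j+1}(c_j-c_{j+1})}{m_j-m_{j+1}}\sim\frac{G_j}{m_j}.$$

In particular, $m_j=o(w_j)$ and $w_j=o(c_j)$. The intervals

$$J_j=(c_{j+1}+3w_{j+1},\ c_j+w_j),\qquad I_j=[c_j+w_j,\ c_j+3w_j]$$

partition an interval with left endpoint $0$.

Choose a smooth convex function $\chi$ with $\chi(u)=\max\{u,0\}$ for $|u|\ge1$. Set $p(0)=0$, let $p=\ell_{j+1}$ on $J_j$, and put

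$$p(t)=\ell_{j+1}(t)+(m_j-m_{j+1})\,w_j\,\chi\Big(\frac{t-c_j-2w_j}{w_j}\Big)\qquad\text{on }I_j.$$

This function is increasing, convex, and smooth for $t>0$. Its Newton map $N(t)=t-p(t)/p'(t)$ is nondecreasing, because $N'=pp''/p'^2$. Hence

$$N=c_{j+1}\ \text{ on }\overline{J_j},\qquad c_{j+1}\le N\le c_j\ \text{ on }I_j. \tag{18}$$

We now modify $p$ so that the *regularized* step reproduces $N$. For small $t$, let

$$Y(t)=\Big(1-\gamma(1-\sigma)\int_0^tp(u)^{\sigma-1}du\Big)^{1/(1-\sigma)},\qquad P=pY.$$

**Lemma 8.** *The function $P$ is well defined near $0$, and*

$$P'+\gamma P^\sigma=p'Y. \tag{19}$$

*On $J_j\cup I_j$ one has $p\le2G_j$ and $p^\sigma/p'\le2\varepsilon_j$. As $t\downarrow0$, both $Y$ and $P'/p'$ tend to $1$, while $P$, $P'$ and $P''$ tend to $0$.*

*Proof.* Since $p\ge\ell_{j+1}$, we have $\int_{c_{j+1}}^{c_j}p^{\sigma-1}\le\varepsilon_j/\sigma$. The integral defining $Y$ therefore converges, and $Y\to1$. Differentiation gives $Y'=-\gamma p^{\sigma-1}Y^\sigma$, which proves (19).

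On $J_j\cup I_j$, we have $p\le3m_jw_j\le2G_j$ and $m_{j+1}\le p'\le m_j$. Since $G_j^\sigma=\varepsilon_jm_{j+1}$, this gives $p^\sigma/p'\le2\varepsilon_j$. Thus $P'/p'\to1$ and $P,P'\to0$.

Finally,

$$P''=p''Y-\gamma p'p^{\sigma-1}Y^\sigma-\gamma\sigma P^{\sigma-1}P'.$$

On $J_j\cup I_j$, we have $0\le p''\le Cm_j/w_j\to0$. On $[c_j,c_{j-1}]$, we have $p'\le m_j$ and $p\ge p(c_j)\sim G_j$. By (17), $p'p^{\sigma-1}\le CG_j^{\sigma-1/2}\to0$ there. Hence $P''\to0$. □

Extend $P$ from a small interval to a $C^2$ function on $[0,\infty)$ with $P'(t)>0$ for $t>0$. In any dimension $n\ge1$, define

$$f(x)=\int_0^{\|x\|}P(t)\,dt. \tag{20}$$

At radius $r>0$, the Hessian has radial eigenvalue $P'(r)$ and tangential eigenvalues $P(r)/r$. The third derivatives are $O(|P''|+P'/r+P/r^2)$, which tends to zero with $r$.

Thus $f$ is strictly convex and $C^3$, with $\mathcal S=\{0\}$ and $H(0)=0$. Since $\|g(x)\|=o(\|x\|^2)$, no error bound with exponent $\alpha\ge1/2$ holds.

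### 4.2. Superlinear convergence of all nearby runs

**Theorem 9.** *Let $1/2<\sigma<1$, $\gamma>0$, $1<q\le2\sigma$ and $\kappa\ge0$, and let $f$ be given by (20).*

*(a) Every run from a sufficiently small $x_0\ne0$ converges to $0$, with*

$$\frac{\|x_{k+1}\|}{\|x_k\|}\to0,\qquad\frac{\log\|x_{k+1}\|}{\log\|x_k\|}\to q.$$

*(b) There is a certified rate with $r_k\le\exp(-cq^k)$ such that $\|x\|\le r_k$ implies $\|x^+\|\le r_{k+1}$ for every trial point.*

*(c) If $q\le q_\sigma$, both statements remain true when $\theta$ is chosen arbitrarily in $[0,\gamma\|g\|^\sigma]$ at each step.*

*Proof.* Let $r=\|x\|\in J_j\cup I_j$ with $j$ large. Here $\delta=0$. Write $\theta=\gamma'P(r)^\sigma$ with $0\le\gamma'\le\gamma$. By (19), the exact step leads to $\hat r\,x/r$, where

$$\hat r=r-\frac{pY}{p'Y-(\gamma-\gamma')P^\sigma}.$$

For $\gamma'=\gamma$, this equals $N(r)$. For the other values, Lemma 8 and $p/p'\le r\le2c_j$ give

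$$N(r)-C\varepsilon_jc_j\le\hat r\le N(r).$$

When $q\le q_\sigma$, the term $\varepsilon_jc_j$ is $o(c_{j+1})$ by (17).

Since $P'\ge p'/2\ge P/(2r)$, we have $H\succeq\frac{P}{2r}I$. The residual in (4) therefore changes the new point by at most

$$2\kappa rP^\sigma\le Cc_j\varepsilon_jm_{j+1}=o(w_{j+1}).$$

In all cases covered by the theorem we obtain, uniformly as $j\to\infty$,

$$N(r)-o(c_{j+1})\le\|x^+\|\le N(r)+o(w_{j+1}). \tag{21}$$

By (18) and (21), a radius in $J_j$ is followed by a radius in $J_{j+1}$ that is asymptotic to $c_{j+1}$. A radius in $I_j$ is followed by one in $J_j\cup I_{j+1}\cup J_{j+1}$. So the radii of a run either pass through consecutive intervals $I_j$ forever, or eventually pass through consecutive intervals $J_j$. In both cases $\|x_k\|\sim c_{k+i}$ for some integer $i$. This proves (a).

For (b), fix a large $j_0$ and put $r_k=c_j+w_j$ with $j=j_0+k$. If $0<\|x\|\le r_k$, then $N(\|x\|)\le c_{j+1}$, and (21) gives $\|x^+\|\le r_{k+1}$. Also $r_k\le2c_j\le\exp(-cq^k)$.

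Both arguments use only (18) and (21), so they also prove (c). □

Taking $q=2\sigma$ shows that the exponent in Theorem 5(a) is sharp. With $n=1$, the same example is sharp for Theorem 6, since the invariant balls in (b) make $0$ stable.

It is sharp for Theorem 7 as well. The tolerances $\zeta_k=P(r_k)\sim G_{j_0+k}$ satisfy $\log\zeta_{k+1}/\log\zeta_k\to2\sigma$, and $\|g(x)\|\le\zeta_k$ implies $\|g(x^+)\|\le\zeta_{k+1}$.

Finally, taking $q=q_\sigma$ and $\gamma=\gamma_2$ shows that Theorem 5(b) is sharp.

## 5. CONCLUSION

For convex problems and for isolated minimizers, the best order certified by one-step estimates has a gap. It is at least $1+\sigma$ when the local error bound holds, and at most $\max\{1,2\sigma\}$ when it fails. For $\sigma>1/2$, the value $2\sigma$ is attained. The sharp value is $2-\sqrt{2-2\sigma}$ when one estimate must cover two regularization constants at an isolated minimizer. The choice $\sigma=1/2$ used in the experiments of [5] is therefore the largest for which, in these classes, a superlinear certified rate forces the error bound.

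For the actual worst-case error after $k$ steps, our lower bound assumes a one-dimensional kernel, stability and $\beta>1$. Whether it extends to kernels of higher dimension remains open.
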